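# A Short Proof of Polynomial Time Inference of Extended Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regular pattern consists of constants and pairwise distinct variables. Its extended language is obtained by replacing the variables with arbitrary, possibly empty, constant strings. Shinohara showed that, over a finite alphabet of at least three letters, these languages can be inferred from positive data consistently, conservatively, and with polynomial time for each guess.

We give a short, self-contained proof of this theorem. A minimal language containing a sample is found by two greedy loops, and its minimality is verified by inserting a single letter into a string. No characterization of inclusion between arbitrary patterns is needed. In a separate section we modify the second loop and obtain the theorem for two-letter alphabets as well.

## 1. Introduction

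Inference from positive data, in the sense of Gold [5], is the task of identifying a language from a list of its members. Angluin [2, 3] showed that pattern languages can be identified in this way. Her method rests on MINL calculation, which finds a minimal language of the class containing a given finite sample. Shinohara [11, Theorem 11] proved that extended regular pattern languages over at least three letters are polynomial time inferrable.

The difficulty lies in proving minimality. A search that specializes a pattern step by step must exclude every smaller *language*, including those whose patterns it could never reach. Shinohara does this with an inclusion theorem [11, Theorem 8]: over at least three letters, L(p) ⊆ L(q) implies that p is a substitution instance of q. His procedure then assembles a pattern from common substrings, taken in order of decreasing length. Later work on unions of pattern languages, by Arimura, Shinohara and Otsuki [4] and by Uemura and Sato [12], also passes from inclusion to substitution, through a property called compactness.

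The closest predecessor of our proof is another result of Shinohara [11, Theorem 9]. It turns any maximal common subsequence of the sample into an answer of MINL by erasing variables greedily, and it too is proved from the inclusion theorem. Although finding a longest common subsequence is NP-hard [Maier, 7], it is well known that a maximal one is easy to find; see Hirota and Sakai [6] for a fast algorithm. Combining these facts gives the simplest earlier argument that we know, and we use the same two steps. A similar scheme appears as a heuristic in Ning, Ng and Leong [10].

Our simplification is to dispense with the inclusion theorem. Once the constants form a maximal common subsequence, every competing pattern has the same constants, and only the positions of its variables remain in question. Each position is settled by looking at one letter of one test string. Such test strings are a familiar device: Shinohara's proof uses long powers of a suitably chosen letter, and related strings serve in query learning [Nessel and Lange, 9] and for relational patterns [Mousawi and Zilles, 8].

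Sections 2 and 3 contain the whole proof of Shinohara's theorem. The only result quoted is linear time string matching, which affects only the exponent of the running time. Section 4, which is not needed for that proof, treats two letters. There the inclusion theorem is false [11, Lemma 5].

## 2. Preliminaries

### 2.1. Patterns and Their Languages

Fix a finite alphabet Σ of constants, and let ε be the empty string. A *regular pattern* p is a string of constants and variables in which no variable is repeated. Its *extended language* L(p) consists of the strings obtained by replacing each variable with a member of Σ\*.

Renaming variables or merging adjacent ones does not change L(p). Hence it suffices to record the constants and the places where variables stand. A string s = a₁…a_k has *gaps* 0, …, k, where gap i is the place following its first i letters. For a set G of gaps, put

L(s, G) = { u₀a₁u₁…a_k u_k | u_i ∈ Σ\* for i ∈ G, and u_i = ε for i ∉ G }.

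The extended regular pattern languages are exactly the sets L(s, G), and we regard the pair (s, G) as a pattern.

We write s ≤ w if s is a *subsequence* of w, that is, if w arises from s by inserting letters. For a set S of strings, CS(S) denotes the set of all s such that s ≤ w for every w ∈ S. Three facts are immediate.

- (A) s ∈ L(s, G), and s ≤ w for every w ∈ L(s, G).
- (B) If H ⊆ G, then L(s, H) ⊆ L(s, G).
- (C) If G is the set of all gaps of s, then L(s, G) = { w | s ≤ w }.

**Lemma 1.** Whether w ∈ L(s, G), and in particular whether s ≤ w, is decidable in O(|s| + |w| + 1) time.

**Proof.** If G is empty, compare w with s. Otherwise cut s at the gaps in G, obtaining pieces s₀, …, s_r. Check that w begins with s₀. Locate s₁, …, s_{r−1} in turn, each at its leftmost occurrence after the end of the preceding piece. Finally, check that the remainder of w ends with s_r. Choosing leftmost occurrences loses nothing, since it leaves the longest remainder.

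The leftmost occurrence of a string in a text can be found in time linear in the length of the string and of the part of the text scanned [Aho et al., 1, Chapter 9]. The bound follows. □

### 2.2. Polynomial Time Inference from Positive Data

An inference machine reads an infinite sequence w₁, w₂, … that lists exactly the members of an unknown language L, with repetitions allowed. From time to time it outputs a pattern as its guess. It *infers* L if, on every such sequence, its guesses eventually settle on one pattern for L.

The machine is *consistent* if, after each input, the language of its current guess contains all inputs read so far. It is *conservative* if it changes a guess only when the language of that guess misses an input. As in [11], a class is *polynomial time inferrable* if one consistent and conservative machine infers all its members and processes each input in time polynomial in the total length of the inputs read so far.

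For a non-empty finite set S ⊆ Σ\*, a pattern (s, G) is an *answer of MINL(S)* if S ⊆ L(s, G) and

S ⊆ L(t, H) ⊆ L(s, G) implies L(t, H) = L(s, G)

for every pattern (t, H). The following reduction is due to Angluin [2, 3]. We include its proof.

**Lemma 2.** If an answer of MINL(S) can be computed in polynomial time, then the class of extended regular pattern languages is polynomial time inferrable.

**Proof.** On the first input, and on every input outside the language of the current guess, output an answer of MINL for the set of inputs read so far. This machine is consistent and conservative. By Lemma 1 it processes each input in polynomial time.

Every guess (s, G) satisfies s ≤ w₁ by (A), so only finitely many guesses are possible. An abandoned guess never returns, because it misses an input that all later guesses cover. Hence there is a last guess (s, G). Its language contains every input, so it contains the unknown language L. This guess answers MINL(S) for some S ⊆ L, and thus S ⊆ L ⊆ L(s, G) gives L = L(s, G). □

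## 3. MINL Calculation over Three or More Letters

Let n = card(S) and m = 1 + max{ |w| ; w ∈ S }. The procedure first inserts as many constants as it can and then erases as many variables as it can.

```
procedure MINL(S);
begin
  s := ε;
  while inserting one letter into s can give a string s' ∈ CS(S) do
    s := s';
  G := {0, ..., |s|};
  for i := 0 to |s| do
    if S ⊆ L(s, G − {i}) then G := G − {i};
  return (s, G)
end
```

**Theorem 1.** If card(Σ) ≥ 3, the procedure computes an answer of MINL(S) in O(m³n) time.

**Proof.** Since s always belongs to CS(S), we have |s| < m. The first loop therefore has at most m rounds, each testing at most m·card(Σ) strings. The second loop makes at most m tests. Each test takes O(mn) time by Lemma 1, which gives the time bound.

Let (s, G) be the output, with s = a₁…a_k. The inclusion S ⊆ L(s, G) holds at the start of the second loop by (C), and that loop preserves it. Suppose that

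S ⊆ L(t, H) ⊆ L(s, G).

We show that t = s and H = G.

1) *t = s.* By (A), we have t ∈ CS(S) and s ≤ t. If t ≠ s, inserting one letter into s gives a subsequence of t, and hence a member of CS(S). The first loop would then not have stopped.

2) *H ⊆ G.* Let i ∈ H. Choose a letter b different from a_i and a_{i+1}, ignoring either if it does not exist. Then

w = a₁…a_i b a_{i+1}…a_k ∈ L(s, H) ⊆ L(s, G).

As |w| = k + 1, the string w arises from s by inserting one letter at some gap j ∈ G. The (i+1)-st letter of w would be a_i if j < i, and a_{i+1} if j > i. But that letter is b. Hence i = j ∈ G.

3) *G ⊆ H.* Let i ∉ H, and let G′ be the current set of gaps when the second loop examines i. Then G′ ⊇ G ⊇ H, so G′ − {i} ⊇ H. By (B), S ⊆ L(s, G′ − {i}), and so i is removed. □

Lemma 2 and Theorem 1 give the main theorem.

**Theorem 2.** [Shinohara, 11] Over every finite alphabet of at least three letters, the class of extended regular pattern languages is polynomial time inferrable from positive data.

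## 4. MINL Calculation over Two Letters

In this section Σ = {0, 1}. The letter b of step 2) may now fail to exist, and the procedure itself may give a wrong answer.

**Example 1.** Let S = {011, 101}. The first loop may end with s = 01, and the second then returns the pattern x01y. However, S ⊆ L(x0y1) ⊊ L(x01y). Indeed, a binary string in which a 0 precedes a 1 contains the substring 01, while 010 belongs only to the larger language.

The remedy is to erase intervals of gaps, omitting intervals of one special kind. Given s = a₁…a_k, put a₀ = a_{k+1} = #, where # is a new symbol. The *span* of an interval of gaps D = {l, …, r}, with 0 ≤ l ≤ r ≤ k, is the string a_l…a_{r+1}. Call D *loose* if its span is aᵉb or abᵉ, where {a, b} = {0, 1} and e ≥ 1. Otherwise call D *tight*. Replace the second loop of the procedure by the following, in which the intervals may be taken in any order.

```
  for each tight interval D do
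    if S ⊆ L(s, G − D) then G := G − D;
```

Two lemmas justify this change.

**Lemma 3.** Let L(s, H) ⊆ L(s, G). Every tight interval that is disjoint from G is disjoint from H.

**Proof.** Let D = {l, …, r} be tight and disjoint from G, and suppose that i ∈ D ∩ H. Cut the span of D into the non-empty strings u = a_l…a_i and v = a_{i+1}…a_{r+1}.

For any z ∈ Σ\*, the string w = a₁…a_i z a_{i+1}…a_k lies in L(s, H), and hence in L(s, G). Since D is disjoint from G, the string #w# has an occurrence of uv with at least l symbols before it and at least k − r symbols after it. On the other hand, #w# consists of exactly l symbols, then uzv, then exactly k − r symbols. Therefore

(∗) uv is a substring of uzv for every z ∈ Σ\*.

Take z = cᴺ, where c ∈ Σ and N = |uv|. An occurrence of uv in ucᴺv is too short to meet both u and v, so it lies in ucᴺ or in cᴺv. Counting the symbols other than c shows that v or u is a power of c.

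This holds both for c = 0 and for c = 1. Hence u = aᵉ and v = bᶠ with {a, b} = {0, 1}. Since D is tight, e ≥ 2 and f ≥ 2. Now take z = ba. The string aᵉbabᶠ has no substring aabb, whereas uv has one. This contradicts (∗). □

The next lemma uses a splitting identity that we do not claim as new. An instance of it underlies [11, Lemma 5], and, as we recall, Nessel and Lange [9] use a normal form of this kind for binary patterns.

**Lemma 4.** Suppose that no gap can be added to H without changing L(s, H). Then every maximal interval of gaps disjoint from H is tight.

**Proof.** Suppose that such an interval {l, …, r} is loose. Its span does not contain #, so the gaps l − 1 and r + 1 exist. By maximality of the interval, both belong to H. Thus the span has a variable immediately on each side. For {a, b} = Σ we have

Σ\* aᵉ b Σ\* = Σ\* aᵉ Σ\* b Σ\* and Σ\* a bᵉ Σ\* = Σ\* a Σ\* bᵉ Σ\*.

For the first identity, observe that the first b following an occurrence of aᵉ is immediately preceded by aᵉ. The second is its mirror image. Hence the gap of the span between a and b can be added to H without changing the language, a contradiction. □

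**Theorem 3.** If card(Σ) = 2, the modified procedure computes an answer of MINL(S) in O(m³n) time. Hence the class of extended regular pattern languages over two letters is polynomial time inferrable from positive data.

**Proof.** The new loop examines O(m²) intervals, each in O(mn) time, and it preserves S ⊆ L(s, G). Let (s, G) be the output, and suppose that S ⊆ L(t, H) ⊆ L(s, G). Step 1) in the proof of Theorem 1 does not depend on the alphabet, so t = s. Enlarge H as far as possible without changing L(s, H).

Every gap outside G was removed as part of a tight interval disjoint from G. By Lemma 3, that gap is outside H. Thus H ⊆ G.

Conversely, by Lemma 4, every gap outside H lies in a tight interval D disjoint from H. When D was examined, the current set G′ satisfied G′ ⊇ G ⊇ H, so G′ − D ⊇ H. By (B), D was removed. Thus G ⊆ H.

Therefore L(t, H) = L(s, G), and the output answers MINL(S). The last assertion follows from Lemma 2. □

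## 5. Concluding Remarks

Over at least three letters, the minimality proof consists of the three steps of Theorem 1. It uses no canonical forms, no substitutions between patterns, and no comparison of patterns whose constants differ beyond the subsequence relation. The third letter is needed at one point only, the choice of b in step 2). Section 4 shows how to do without it, so the theorem holds over every finite alphabet of at least two letters.

For a fixed alphabet, both procedures take O(m³n) time, compared with the O(m⁴n) stated in [11]. We have not tried to optimize this bound. The procedures find an inclusion-minimal language, which is all that inference requires. They need not find a pattern with the largest number of constants, nor the same pattern as the procedure of [11].
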